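\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{question}{Question}

\newcommand{\CC}{\mathcal C}
\newcommand{\CE}{\mathcal E}
\newcommand{\CG}{\mathcal G}
\newcommand{\CH}{\mathcal H}
\newcommand{\CT}{\mathcal T}
\newcommand{\CU}{\mathcal U}
\newcommand{\CW}{\mathcal W}
\newcommand{\F}{\mathbb F}
\newcommand{\K}{\mathbb K}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\bits}{\{0,1\}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\pt}{pt}

\title{\bfseries Efficient Learning Reduces to Proper Learning,\\ But Not to Empirical Risk Minimization}
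\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The usual remedy for a class that is hard to learn properly is to enlarge it: one learns 3-term DNF formulas by fitting a 3-CNF. \citet{source} showed that this remedy can fail for statistical reasons when there are infinitely many labels. We ask whether it is always available in Valiant's model, where labels are binary and the obstacle is running time. The answer depends on whether hypotheses may grow with the accuracy, and we locate the boundary.

First, we prove unconditionally that efficient learning reduces to efficient proper learning. There is a single class, properly learnable in polynomial time, that contains every class learnable in polynomial time. Second, efficient learning does not reduce to efficient empirical risk minimization (ERM). We construct a class that is learnable in polynomial time with four mistakes, yet lies in no class of polynomial VC dimension with a polynomial-time ERM, unless all Boolean circuits are learnable in non-uniform polynomial time. Third, both results are governed by the number of examples needed to learn a learner's own $\eps$-accurate output. For every $\alpha>0$ this number can always be brought down to $\eps^{-1-\alpha}$, up to polynomial factors in the target's size. For our class, under the same assumption, it cannot be brought down to $\eps^{-1+\alpha}$.
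\end{abstract}

\section{Introduction}

A basic aim of learning theory is to find a principle that accounts for all successful learning. For binary classification with unlimited computation, one is known: choose any hypothesis in the class that fits the data. Once running time matters, this principle fails. \citet{PV88} showed that fitting a 3-term DNF formula to a sample is NP-hard. They also showed how to get around the difficulty. Every 3-term DNF is a 3-CNF, and 3-CNF formulas are easy to fit.

Many efficient learners arise in this way. Sparse halfspaces are learned as halfspaces, sparse parities as parities, and decision trees of bounded rank as decision lists. In each case an improper learner for one class is a proper learner for a larger class, which we call an \emph{envelope}. Is that all there is to improper learning?

\citet{proper25} raised this question for statistical multiclass learning, and \citet{source} answered it in the negative. Their counterexample uses infinitely many labels, as any statistical counterexample must. We study the question for Boolean functions and polynomial-time learners \citep{Val84}. Here it has two forms, because proper learning has two standard meanings. In the first, a proper learner may output any member of the class that it has time to write down.

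\begin{question}\label{q:proper}
Is every efficiently learnable class contained in a class that is efficiently and properly learnable?
\end{question}

In the second, which we call \emph{strictly} proper, the output must obey the same size bound as the target. This is equivalent to solving empirical risk minimization on realizable samples, and it is what happens for 3-CNF.

\begin{question}\label{q:erm}
Is every efficiently learnable class contained in a class of polynomial VC dimension that admits efficient ERM?
\end{question}

Both questions involve a circularity. Adding a learner's outputs to the class creates new targets, and these must be learned under every distribution, including those on which the original learner was never trained. One cannot simply add all circuits, since circuits are hard to learn if one-way functions exist. Padding descriptions does not help either, since whatever the learner writes down in polynomial time it must then learn in polynomial time. A negative answer, on the other hand, has to defeat all enlargements and representations at once.

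\subsection{Results}

We answer Question~\ref{q:proper} positively and Question~\ref{q:erm} negatively. The negative results assume that circuits are not learnable in polynomial time with polynomial advice. This follows from the existence of one-way functions secure against polynomial-size circuits.

\begin{itemize}[leftmargin=1.4em,itemsep=0.6em]
\item \textbf{A universal proper envelope.}
There is one efficiently and properly learnable class that contains every efficiently learnable class, with polynomial overhead in description length (Theorem~\ref{thm:universal}). No assumption is needed. More concretely, there is an explicit class $\CW$ such that $\CH\cup\CW$ is efficiently and properly learnable whenever $\CH$ is efficiently learnable (Proposition~\ref{prop:union}).

\item \textbf{Limits of efficient ERM and regularization.}
There is a class $\CC$ that is learnable online in polynomial time with four mistakes, but is contained in no class of polynomial VC dimension admitting efficient ERM (Theorem~\ref{thm:noerm}). The same obstruction applies to efficiently solvable structural risk minimization with sublevel sets of polynomial VC dimension (Corollary~\ref{cor:srm}).

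\item \textbf{The cost of relearning.}
Suppose that one algorithm learns a class to error $\eps$, and a second must learn the first one's output to constant error, under an arbitrary new distribution. For every efficiently learnable class and every $\alpha>0$, the two can be chosen so that the second uses $\poly(n,s)\,\eps^{-1-\alpha}$ examples, where $n$ is the input length and $s$ the size of the original target. For $\CC$, no choice achieves $\poly(n,s)\,\eps^{-1+\alpha}$ (Theorem~\ref{thm:threshold}). For algorithms with advice, this lower bound is equivalent to our hardness assumption.
\end{itemize}

\subsection{Techniques}

\paragraph{Private labels from a single bit.}
Many multiclass constructions, beginning with the first Cantor class \citep{DS14}, give each hypothesis a private label that identifies it on sight. Outputs that identify themselves would resolve the circularity above, but we have only two labels. We let a circuit identify itself through the \emph{location} of its positive points. Given a circuit with description $\pi$, we force its output to zero on a sparse set that depends on $\pi$. The set must be readable from every large collection of points that avoid it, since the distribution may be chosen with knowledge of $\pi$.

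To this end, take a sparse bipartite graph between inputs and strings in which any $K$ inputs and any $K$ strings span an edge. We zero out the neighbors of every prefix of $\pi$. Given $K$ positive points, fewer than $K$ strings have no neighbor among them, so a search through prefixes finds $\pi$ quickly. A random shift of the graph makes each input unlikely to be affected. The shifted versions of a circuit play the role of the poisoned fallbacks of \citet{source}: each is deliberately corrupted, and most are harmless under any given distribution.

\paragraph{Forcing a hard block.}
The tree construction of \citet{source} hides one relevant point in a block, which forces the learner to be correct on much of the block. We hide a whole block instead, and we hide it computationally. Each example carries a share of a circuit $f$ and is labeled by evaluating $f$. Every point has an associated vector, and three shares reveal $f$ whenever their vectors are linearly independent. We arrange that dependent triples occur in just one block $t^\star$. That block is covered by lines, and the shares along a line reveal nothing about $f$. The target is zero on this block, so the class is easy to learn.

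The index $t^\star$ is a linear hash of the unique satisfying assignment of a circuit $\varphi$. A learner that never samples the block now faces a dilemma. If its output treats the block differently from the others, then the Goldreich--Levin algorithm recovers the assignment. If not, its output evaluates $f$ along the lines, and relearning that output means learning $f$ without help. The minimax theorem turns this dilemma into a learner for all circuits.

\subsection{Related work}

\paragraph{Statistical proper learning.}
Proper and improper multiclass learning were separated by \citet{DS14}. \citet{source} showed that every learner for a certain multiclass problem has an unlearnable image. A related phenomenon for partial concepts is due to \citet{AHHM21}. Limits of local regularization were established by \citet{source} and \citet{Hou26}. These obstructions to learnability all disappear for total Boolean classes.

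\paragraph{Hardness of proper learning.}
Following \citet{PV88}, many results rule out particular enlargements of particular classes; see \citet{ABFKP08} and \citet{KST23}. The latter use the terms ``weakly proper'' and ``proper'' for our two notions. \citet{Hir22} proved NP-hardness of learning by arbitrary programs whose size exceeds the target's by a subpolynomial factor. Theorem~\ref{thm:noerm} allows every polynomial overhead, under a stronger assumption. It is known that efficient learners yield Occam algorithms \citep{Sch90,BP92}. These fit a hypothesis of bounded size, but only to samples realizable by the original class. Our theorem shows that this promise cannot be removed.

\paragraph{Computational sample complexity.}
\citet{DGR99} and \citet{Ser00} spread an encoded key over examples in order to separate efficient from unrestricted sample complexity. \citet{BKST25} obtained such separations from NP-hardness. We borrow their device of writing a formula into each example and letting the concept depend on its satisfying assignment. Their class does have an envelope with efficient ERM, obtained by allowing all labelings of the polynomially many points attached to a formula.

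\paragraph{Pseudorandomness and codes.}
The use of dispersers to build sparse graphs with an edge between any two large sets is taken from \citet{WZ99}. Our shares are evaluations of a linearized polynomial, as in the codes of \citet{Gab85}, used in the manner of \citet{Sha79}. The passage from one envelope per class to a single envelope uses universal search \citep{Lev73}.

\section{Preliminaries}

We work in the realizable, distribution-free PAC model. A \textbf{class} $\CH$ is a set of binary strings, called descriptions, together with a polynomial-time algorithm that turns each description into a Boolean circuit. We write $\CH_{n,s}$ for the set of functions $\bits^n\to\bits$ having a description of length at most $s$. In a union of two classes, one extra bit records which class a description comes from. Put
\[
\err_D(h,h^\star)=\Pr_{x\sim D}[h(x)\ne h^\star(x)].
\]

The class is \textbf{efficiently learnable} if some randomized algorithm does the following for every $h^\star\in\CH_{n,s}$ and every distribution $D$. Given $n,s,\eps,\delta$ and examples from $D$ labeled by $h^\star$, it runs in time $\poly(n,s,1/\eps,1/\delta)$ and, with probability at least $1-\delta$, outputs a circuit $h$ with $\err_D(h,h^\star)\le\eps$. The learner is \textbf{proper} if it always outputs a description in $\CH$, and \textbf{strictly proper} if that description also has length at most $s$. All algorithms are clocked, so they return some circuit within their time bound even on unrealizable data.

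\subsection{Envelopes, ERM, and relearning}

\begin{definition}[Envelope]
A class $\CG$ is an \textbf{envelope} of $\CH$ if there is a polynomial $p$ with $\CH_{n,s}\subseteq\CG_{n,p(n,s)}$ for all $n,s$.
\end{definition}

\begin{definition}[Efficient ERM]
Let $\CG_k$ be a set of Boolean functions on $\poly(k)$ bits. The sequence $(\CG_k)$ admits \textbf{efficient ERM} if a polynomial-time algorithm, given $1^k$ and any sample realizable by $\CG_k$, returns with probability at least $0.999$ a circuit computing a member of $\CG_k$ consistent with the sample.
\end{definition}

A strictly proper learner for $\CG$ gives efficient ERM for the sets $\CG_{n,s}$: run it on the uniform distribution over the sample $S$ with $\eps<1/|S|$. These sets have VC dimension at most $s+1$.

Throughout the paper, $\gamma:=1/200$.

\begin{definition}[Relearning]\label{def:relearn}
A class $\CH$ is \textbf{relearnable from $m(n,s,\eps)$ examples} if there are sets of functions $\CE_{n,s,\eps}$ and algorithms $A,B$, running in time $\poly(n,s,1/\eps)$, with the following properties.
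\begin{enumerate}[label=(\roman*),itemsep=0.1em]
\item For every target in $\CH_{n,s}$ and every distribution, with probability at least $1-\gamma$ the output of $A$ computes a member of $\CE_{n,s,\eps}$ and has error at most $\eps$.
\item For every target in $\CE_{n,s,\eps}$ and every distribution, the output of $B$ on $m(n,s,\eps)$ examples has expected error at most $\gamma$.
\end{enumerate}
\end{definition}

The algorithm $B$ may be improper, and membership in $\CE_{n,s,\eps}$ need not be decidable.

We say that \textbf{circuits are non-uniformly learnable} if the class of all circuits has an efficient learner that receives $\poly(n,s)$ bits of advice depending only on $n$ and $s$. Such a learner would break every pseudorandom function family, and hence every one-way function, by polynomial-size circuits \citep{GGM86,HILL99}.

\subsection{Standard tools}

We use five known results.

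\begin{enumerate}[label=(T\arabic*),leftmargin=3em,itemsep=0.3em]
\item\label{t:vc} \emph{Consistent hypotheses} \citep{BEHW89}. In a set of functions of VC dimension $d$, with probability at least $1-\delta$, every member consistent with $O((d\log(1/\eps)+\log(1/\delta))/\eps)$ realizable examples has error at most $\eps$. A finite set $\CG$ has $d\le\log_2|\CG|$.

\item\label{t:boost} \emph{Boosting} \citep{Sch90}. Call an algorithm a weak learner if it runs in time $\poly(n,s)$ and, for all targets and distributions, has error at most $1/4$ with probability at least $1/2$. A class with a weak learner is efficiently learnable by circuits of size $\poly(n,s,\log(1/\eps))$. The weak learner is used as a black box, so it may take advice.

\item\label{t:ext} \emph{Extractors} \citep{GUV09}. For every constant $\alpha>0$ and all integers $N\ge\kappa\ge1$, there is a map $\mathrm{Ext}:\bits^N\times\bits^{O(\log N)}\to\bits^{b'}$ with $b'\ge\kappa/(1+\alpha)$, computable in time $\poly(N)$, with the following property. If its first argument is uniform on any set of $2^\kappa$ strings and its second is independent and uniform, then its output is within total variation distance $1/4$ of uniform.

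\item\label{t:gl} \emph{Large Fourier coefficients} \citep{GL89,KM93}. For $F:\bits^N\to\bits$, put $\widehat F(u)=\E_x[F(x)(-1)^{u\cdot x}]$. Given oracle access to $F$, one can produce in time $\poly(N,1/\theta)$ a list that, with probability at least $1/2$, contains every $u$ with $|\widehat F(u)|\ge\theta$.

\item\label{t:vv} \emph{Isolation} \citep{VV86}. Given a satisfiable circuit $\chi$ on $\ell$ inputs, one can sample in polynomial time a circuit $\chi'\le\chi$ on the same inputs that has exactly one satisfying assignment with probability $\Omega(1/\ell)$.
\end{enumerate}

\section{Efficient Learning Reduces to Proper Learning}\label{sec:positive}

This section answers Question~\ref{q:proper}.

\begin{theorem}\label{thm:universal}
There is an efficiently and properly learnable class $\CU$ that is an envelope of every efficiently learnable class.
\end{theorem}

We first construct the hypotheses that its learner will output.

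\subsection{Poisoned circuits identify themselves}

Fix a rational $\alpha\in(0,1]$. The value $\alpha=1$ suffices for Theorem~\ref{thm:universal}, and smaller values are used in Section~\ref{sec:threshold}. For positive integers $n,\ell,b$, put
\[
L=2^b,\qquad \kappa=\lceil(1+\alpha)b\rceil,\qquad K=2^\kappa\le2L^{1+\alpha},\qquad N=n+\ell+\kappa.
\]
Take the extractor from \ref{t:ext} and truncate its output to $b$ bits. For a string $u$ of length less than $N$, let $\Gamma(u)\subseteq\bits^b$ be the set of its outputs on $u10^{N-|u|-1}$ as the second argument varies. This set is computable in time $\poly(n,\ell,b)$, and
\[
|\Gamma(u)|\le\Delta:=(n+\ell+b)^c
\]
for a constant $c=c(\alpha)$. The padding is injective, and a distribution within $1/4$ of uniform is supported on at least $3L/4$ points. Hence
\begin{equation}\label{eq:disperse}
\Big|\bigcup_{u\in U}\Gamma(u)\Big|>\frac L2
\qquad\text{for every set $U$ of at least $K$ strings of length less than $N$.}
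\end{equation}

Fix an encoding under which each string $\pi$ denotes an $n$-input circuit $f_\pi$. Malformed strings denote the zero function, and any encoding can be padded to any greater length.

\begin{definition}[Poisoned circuits]
For $\pi\in\bits^\ell$ and $a\in\bits^b$, define
\[
W_{\pi,a}(x)=
\begin{cases}
0,&\text{if }\Gamma(x)\cap(a\oplus\Gamma(u))\ne\varnothing\text{ for some nonempty prefix $u$ of $\pi$},\\
f_\pi(x),&\text{otherwise.}
\end{cases}
\]
Let $\CW(n,\ell,b)$ consist of these functions and the indicators of all subsets of $\bits^n$ with fewer than $K$ points. The class $\CW$ is the union of the sets $\CW(n,\ell,b)$. A description gives $n$, $\ell$ and $L$ in unary, followed by either $(\pi,a)$ or a list of points.
\end{definition}

Counting the two kinds of functions gives
\begin{equation}\label{eq:count}
\log_2|\CW(n,\ell,b)|=O(nK+\ell).
\end{equation}
The next two lemmas show that the poison rarely affects a given input, and that it can always be read.

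\begin{lemma}\label{lem:approx}
Given $n,\ell$ and $\eta\in(0,1/2)$, one can efficiently compute a value of $b$ with $L\le\poly(n,\ell,\log(1/\eta))/\eta$ such that, for uniform $a\in\bits^b$,
\[
\Pr_a[W_{\pi,a}(x)\ne f_\pi(x)]\le\eta\qquad\text{for all $\pi\in\bits^\ell$ and $x\in\bits^n$.}
\]
\end{lemma}

\begin{proof}
A disagreement requires $a\in\Gamma(x)\oplus\Gamma(u)$ for one of the $\ell$ prefixes $u$. At most $\ell\Delta^2$ values of $a$ qualify. Take the least $b$ with $2^b\ge\ell(n+\ell+b)^{2c}/\eta$. Then $b=O(\log((n+\ell)/\eta))$, and minimality gives $L\le2\ell(n+\ell+b)^{2c}/\eta$.
\end{proof}

\begin{lemma}\label{lem:decode}
Given a sample $S$ realizable by $\CW(n,\ell,b)$, one can find a consistent member of $\CW(n,\ell,b)$ deterministically in time $\poly(n,\ell,L,|S|)$.
\end{lemma}

\begin{proof}
Let $X_+$ be the set of positively labeled points. If $|X_+|<K$, return its indicator. Otherwise the sample is labeled by some $W_{\pi,a}$. Put $Y=\bigcup_{x\in X_+}\Gamma(x)$, so that $|Y|>L/2$ by \eqref{eq:disperse}.

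Do the following for each of the $L$ shifts $a'$. Call a nonempty string $u$ of length at most $\ell$ \emph{clean} if $a'\oplus\Gamma(u)$ is disjoint from $Y$. There are fewer than $K$ clean strings. Otherwise, by \eqref{eq:disperse}, their shifted sets would cover more than $L/2$ points and would meet $Y$. Starting with the empty string, extend every current string by one bit in both ways, keep the clean extensions, and repeat up to length $\ell$. This examines at most $2K\ell$ strings. For each surviving $\pi'$, test whether $W_{\pi',a'}$ is consistent with $S$, and return it if so.

Since $W_{\pi,a}$ equals one on $X_+$, every nonempty prefix of $\pi$ is clean when $a'=a$. So the search reaches $(\pi,a)$ unless it finds another consistent pair first.
\end{proof}

\subsection{One envelope for all learnable classes}

\begin{proposition}\label{prop:union}
If $\CH$ is efficiently learnable, then $\CH\cup\CW$ is efficiently and properly learnable.
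\end{proposition}

\begin{proof}
Given $n,s,\eps,\delta$, we compute two candidates in $\CW$ and choose between them.

\paragraph{Targets in $\CH$.}
Run the learner for $\CH$ with error $\eps/8$ and failure probability $\delta/4$, and let $\pi$ encode its output. Apply Lemma~\ref{lem:approx} with $\ell=|\pi|$ and $\eta=\eps\delta/32$. The first candidate is $W_{\pi,a}$ for a uniformly random $a$, and its description has polynomial length. By Markov's inequality, $\err_D(W_{\pi,a},f_\pi)\le\eps/8$ except with probability $\delta/4$. So if the target is in $\CH_{n,s}$, this candidate has error at most $\eps/4$ except with probability $\delta/2$.

\paragraph{Targets in $\CW$.}
Draw a sample and run the algorithm of Lemma~\ref{lem:decode} for every pair $(\ell,b)$ with $\ell\le s$ and $2^b\le s$. The second candidate is any consistent hypothesis found, or the zero function if there is none. If the target is in $\CW_{n,s}$, then some pair succeeds. By \eqref{eq:count}, the union of the sets searched has VC dimension $\poly(n,s)$. By \ref{t:vc}, polynomially many examples then give error at most $\eps/4$ except with probability $\delta/2$.

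\paragraph{Selection.}
With $O(\eps^{-2}\log(2/\delta))$ fresh examples, estimate both errors to within $\eps/4$, except with probability $\delta/2$. The candidate with the smaller estimate has error at most $3\eps/4$ with probability at least $1-\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
Enumerate the randomized machines with an example oracle as $M_1,M_2,\ldots$. Let $\CU_0$ have a description $(f,1^T)$, denoting the $n$-input circuit $f$, whenever there are $i,j\le T$ with the following property. For every distribution, if $M_i$ is run for $T$ steps on input $(n,j)$ with examples labeled by $f$, then with probability at least $3/4$ it outputs a circuit of error at most $1/8$.

The class $\CU_0$ is an envelope of every efficiently learnable class $\CH$. Indeed, let $M_i$ be its learner with $\eps=1/8$ and $\delta=1/4$. For a member of $\CH_{n,s}$ we may take $j=s$ and $T=\poly(n,s)$.

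The class $\CU_0$ also has a weak learner. Given a size bound $s$, run all triples $i,j,T\le s$. With probability at least $3/4$, one output has error at most $1/8$. Using $O(\log(2s))$ fresh examples, estimate all errors to within $1/16$ with probability at least $3/4$, and return the output with the smallest estimate. By \ref{t:boost}, $\CU_0$ is efficiently learnable. Proposition~\ref{prop:union} now applies to $\CU:=\CU_0\cup\CW$.
\end{proof}

\begin{remark}
We do not claim that descriptions in $\CU$ can be recognized efficiently. Those in $\CW$ can. If efficient recognition is made part of the definition of a class, then $\CH\cup\CW$ still answers Question~\ref{q:proper}.
\end{remark}

\section{Limits of Efficient Empirical Risk Minimization}\label{sec:negative}

The descriptions produced in Section~\ref{sec:positive} grow with $1/\eps$. We now show that some growth is unavoidable.

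\begin{theorem}\label{thm:noerm}
There is a class $\CC=\bigcup_k\CC_k$, whose $k$th part has inputs and descriptions of length $\poly(k)$, with the following properties.
\begin{enumerate}[label=(\alph*),itemsep=0.1em]
\item $\CC$ has a polynomial-time online learner making at most four mistakes. In particular, each $\CC_k$ has VC dimension at most four, and $\CC$ is efficiently learnable from $O(\log(2/\delta)/\eps)$ examples.
\item Unless circuits are non-uniformly learnable, no sequence of sets $\CG_k\supseteq\CC_k$ of VC dimension $\poly(k)$ admits efficient ERM. In particular, no envelope of $\CC$ has an efficient strictly proper learner.
\end{enumerate}
\end{theorem}

\subsection{The punctured class}

Fix $k\ge2$. A \textbf{$k$-circuit} has $k$ inputs and $k^2$ binary NAND gates. Number its wires $1,\ldots,N$, where $N=k+k^2$, with the inputs first and the output last. Call it \textbf{unique} if it has exactly one satisfying assignment.

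Let $\F$ be the field with $q=2^k$ elements, identified with $\bits^k$. Let $\K$ be its extension of degree $d=3N+5$, identified with $\F^d$ as a vector space. Both fields can be constructed in deterministic time $\poly(k)$ \citep{Sho90}. An element of $\K$ has more than $3k^3$ bits, which is enough to encode a $k$-circuit. Write $f_p$ for the $k$-circuit encoded by $p\in\K$, with a fixed default for malformed codes.

\paragraph{Blocks and their vectors.}
Let $\varphi$ be a $k$-circuit, let $R\in\F_2^{k\times k}$, and let $t\in\bits^k$. Define $Q_t:\F^{N+1}\to\F^{2N+1}$ to be the following list of quadratic forms in $z=(z_0,\ldots,z_N)$:
\begin{align*}
&z_j^2+z_0z_j &&\text{for each wire $j$},\\
&z_0z_j+z_0^2+z_az_b &&\text{for each gate $j$ of $\varphi$, with incoming wires $a,b$},\\
&z_0z_N+z_0^2,\\
&z_0\Big(t_iz_0+\sum_{j=1}^kR_{ij}z_j\Big) &&\text{for each $i\le k$}.
\end{align*}
Viewing $t$ also as an element of $\F$, put
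\[
v(t,z)=\big(1,\ t,\ t^2,\ z,\ Q_t(z)\big)\in\F^d=\K.
\]
We call $t$ the \textbf{block} of the pair $(t,z)$.

\begin{lemma}\label{lem:geometry}
Let $\varphi$ be unique, with satisfying assignment $w$. Put $t^\star=Rw$, and let $\bar w\in\F^{N+1}$ consist of a $1$ followed by the wire values of $\varphi$ on $w$.
\begin{enumerate}[label=(\alph*),itemsep=0.1em]
\item Any three distinct pairs outside block $t^\star$ have $\F$-linearly independent vectors.
\item For every $y\in\F^{N+1}$, the vectors $v(t^\star,y+\lambda\bar w)$, $\lambda\in\F$, span a two-dimensional space.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose $Q_t(u)=0$ with $u\ne0$. The first group of forms forces $u_0\ne0$, so we may rescale to $u_0=1$. The four groups then say that the $u_j$ are Boolean, that they are the wire values of a computation of $\varphi$, that this computation accepts, and that $R$ maps its input to $t$. Hence $t=t^\star$. Conversely, $Q_{t^\star}(\bar w)=0$. We also have
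\begin{equation}\label{eq:polar}
Q_t(y+\lambda u)=Q_t(y)+\lambda\widetilde Q_t(y,u)+\lambda^2Q_t(u)
\end{equation}
for a bilinear map $\widetilde Q_t$.

For (a), consider a nontrivial dependence with coefficients $c_1,c_2,c_3$. The three vectors are distinct and have first coordinate $1$, so no two are proportional and every $c_i$ is nonzero. The vectors $(1,t,t^2)$ for up to three distinct values of $t$ are independent. The coefficients therefore sum to zero within each block, so no block contains exactly one of the pairs. Thus all three lie in one block $t$.

Since $c_1+c_2+c_3=0$, the $z$-coordinates of the dependence show that the three points are $y$, $y+u$ and $y+\lambda u$, where $\lambda=-c_2/c_3$. Distinctness gives $u\ne0$ and $\lambda\notin\{0,1\}$. By \eqref{eq:polar}, the remaining coordinates give $c_3(\lambda^2-\lambda)Q_t(u)=0$. So $Q_t(u)=0$ and $t=t^\star$, a contradiction.

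For (b), equation \eqref{eq:polar} and $Q_{t^\star}(\bar w)=0$ give
\[
v(t^\star,y+\lambda\bar w)=v(t^\star,y)+\lambda\big(0,0,0,\bar w,\widetilde Q_{t^\star}(y,\bar w)\big).
\]
The two vectors on the right are independent.
\end{proof}

\paragraph{Keys and shares.}
A \textbf{key} is a polynomial $P(X)=p_0X+p_1X^q+p_2X^{q^2}$ with coefficients in $\K$. Every key is an $\F$-linear map on $\K$ and can be evaluated in time $\poly(k)$.

\begin{lemma}\label{lem:shares}
A key can be recovered in time $\poly(k)$ from its values at three $\F$-linearly independent points. For each two-dimensional $\F$-subspace $V\subseteq\K$, there is a key $P_V$ that vanishes on $V$ and has $p_2=1$.
\end{lemma}

\begin{proof}
A key vanishing at three independent points has at least $q^3$ roots and degree at most $q^2$, so it is zero. The three values therefore give a nonsingular linear system for $p_0,p_1,p_2$. For the second claim, take a basis $v_1,v_2$ of $V$ and put
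\[
P_1(X)=X^q-v_1^{q-1}X,\qquad P_V(X)=P_1(X)^q-P_1(v_2)^{q-1}P_1(X).\qedhere
\]
\end{proof}

\begin{definition}[Punctured class]
Given $\varphi$, $R$ and a key $P$, let
\[
\pt(t,z)=\big(\varphi,\ R,\ t,\ z,\ P(v(t,z))\big),
\]
written as a binary string of a fixed length $\poly(k)$. On strings of this length, define
\[
g_{\varphi,R,P}(x)=
\begin{cases}
f_{p_2}(z_0),&\text{if $x=\pt(t,z)$ for some $(t,z)$},\\
0,&\text{otherwise.}
\end{cases}
\]
If $\varphi$ is unique, let $c_{\varphi,R,P}$ equal zero on the points $\pt(t^\star,z)$ and equal $g_{\varphi,R,P}$ elsewhere. Its description is $(\varphi,R,P,t^\star)$. The set $\CC_k$ consists of all these functions $c_{\varphi,R,P}$.
\end{definition}

The unpunctured function $g_{\varphi,R,P}$ can be evaluated without knowing the satisfying assignment of $\varphi$.

\begin{proof}[Proof of Theorem~\ref{thm:noerm}(a)]
Until it has made three mistakes, the learner predicts $1$ exactly at the points where it has already erred. These mistakes occur at three distinct positive points, which lie outside block $t^\star$. Each point displays $\varphi$ and $R$, and by Lemmas~\ref{lem:geometry} and~\ref{lem:shares} the three together determine $P$. The learner then predicts with $g_{\varphi,R,P}$. A fourth mistake can only occur in block $t^\star$, and it reveals $t^\star$ and hence the target. The sample bound follows from the online-to-batch conversion of \citet{Lit89}, which turns a mistake bound $M$ into an efficient learner using $O((M+\log(1/\delta))/\eps)$ examples.
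\end{proof}

\subsection{Relearning is as hard as learning all circuits}

The following reduction is the main step. Its hypothesis says that the first learner's error is small compared with the reciprocal of the second learner's sample size.

\begin{theorem}\label{thm:reduction}
Let $\eps=\eps(k)\ge1/\poly(k)$ and $m=m(k)$ satisfy $(m+1)\eps\le\gamma$. Suppose there are sets of functions $\CE_k$ and algorithms $A,B$, with running time and advice $\poly(k)$, such that for all large $k$:
\begin{enumerate}[label=(\roman*),itemsep=0.1em]
\item for every target in $\CC_k$ and every distribution, with probability at least $1-\gamma$ the output of $A$ computes a member of $\CE_k$ and has error at most $\eps$;
\item for every target in $\CE_k$ and every distribution, the output of $B$ on $m$ examples has expected error at most $\gamma$.
\end{enumerate}
Then circuits are non-uniformly learnable.
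\end{theorem}

\begin{proof}
Let $m_A=\poly(k)$ bound the number of examples used by $A$, and put
\[
r=\Big\lceil\log_2\frac{m_A+m+1}{\gamma}\Big\rceil,\qquad
J=\Big\lceil\frac{(m+1)^2}{\gamma}\Big\rceil .
\]
Both $2^r$ and $J$ are $\poly(k)$. Take $k$ large enough that $r\le k$, and let $\CT=\bits^r\times\{0\}^{k-r}$. Below, $R$ is always uniform among matrices whose last $k-r$ rows vanish, so that $t^\star\in\CT$.

\paragraph{An experiment that needs no satisfying assignment.}
A \emph{task} $\tau=(f,x_1,\ldots,x_J)$ consists of a $k$-circuit $f$ and a list of points in $\bits^k=\F$. Given a unique circuit $\varphi$ and a task $\tau$, consider the following experiment.
\begin{enumerate}[itemsep=0.1em]
\item Draw $R$. Let $p_2$ be the code of $f$, and draw $p_0,p_1\in\K$ uniformly. Write $g=g_{\varphi,R,P}$.
\item For $t\in\CT$, let $D_t$ be the law of $\pt(t,z)$, where $z_0$ is a uniformly chosen entry of the list and $z_1,\ldots,z_N$ are independent and uniform in $\F$. Let $D$ be the average of the $D_t$.
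\item Run $A$ on examples from $D$ labeled by $g$, obtaining $h$. Write $\rho(t)=\err_{D_t}(h,g)$.
\end{enumerate}
To \emph{test} a block $t$, draw $m+1$ independent points from $D_t$, and \emph{flag} $t$ if $h$ and $g$ differ on any of them. The experiment and the test can be carried out from $(\varphi,\tau)$ in time $\poly(k)$.

The function $g$ differs from $c_{\varphi,R,P}\in\CC_k$ only in block $t^\star$, which has $D$-mass $2^{-r}$. Except with probability $m_A2^{-r}\le\gamma$, the two functions label the sample of $A$ identically. By (i),
\begin{equation}\label{eq:good}
\Pr\Big[h\in\CE_k\ \text{ and }\ \E_{t\in\CT}\,\rho(t)\le\eps+2^{-r}\Big]\ge1-2\gamma.
\end{equation}
For an independent uniform $t\in\CT$, a union bound gives
\begin{equation}\label{eq:randomflag}
\Pr[t\text{ is flagged}]\le2\gamma+(m+1)(\eps+2^{-r})\le4\gamma.
\end{equation}
The corresponding probability for the hidden block is
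\[
\beta(\varphi,\tau):=\Pr[t^\star\text{ is flagged}]=\E\big[1-(1-\rho(t^\star))^{m+1}\big].
\]

\paragraph{A dichotomy.}
Consider the finite zero-sum game with payoff $\beta$, in which one player chooses a task to maximize it and the other chooses a unique circuit to minimize it. Each player has at most $2^{\poly(k)}$ pure strategies. By Hoeffding's inequality and a union bound, any mixed strategy can be replaced by the uniform distribution on a list of $\poly(k)$ pure strategies, while changing its payoff against each opposing strategy by at most $\gamma$ \citep{LY94}. Comparing the value of the game with $6\gamma$, the minimax theorem gives one of two cases.
\begin{description}[itemsep=0.1em]
\item[Case 1.] There is a list of $\poly(k)$ tasks over which $\beta(\varphi,\cdot)$ has average at least $5\gamma$, for every unique $\varphi$.
\item[Case 2.] There is a list of $\poly(k)$ unique circuits over which $\beta(\cdot,\tau)$ has average at most $7\gamma$, for every task $\tau$.
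\end{description}

\paragraph{In Case 1 we can find unique satisfying assignments.}
Take the list of tasks as advice. Given a unique $\varphi$ with unknown satisfying assignment $w$, choose a random task from the list, run the experiment, and test a block $t$. Let $\omega$ collect all the random coins other than $R$ and $t$, and let $F_\omega(R,t)\in\bits$ indicate a flag. This function is computable in time $\poly(k)$. We regard $R$ as an $r\times k$ matrix and $t$ as an $r$-bit vector. By \eqref{eq:randomflag}, the quantity
\[
G(\omega)=\E_R\,F_\omega(R,Rw)-\E_{R,t}\,F_\omega(R,t)
\]
has mean at least $\gamma$. Since $G\le1$, it is at least $\gamma/2$ with probability at least $\gamma/2$.

Now $2^r\,\mathbf 1\{t=Rw\}=\sum_{u\in\F_2^r}(-1)^{u\cdot t+u\cdot Rw}$, and $u\cdot Rw$ is the entrywise inner product of $uw^{\top}$ with $R$. Therefore
\[
G(\omega)=\sum_{u\ne0}\widehat{F_\omega}(uw^{\top},u).
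\]
When $G(\omega)\ge\gamma/2$, one of these coefficients is at least $\gamma2^{-r-1}\ge1/\poly(k)$. Then \ref{t:gl} lists its index with probability at least $1/2$, and $w$ is a row of $uw^\top$. So we draw $\omega$, apply \ref{t:gl}, and test every row of every listed matrix against $\varphi$. This finds $w$ in time $\poly(k)$ with probability at least $\gamma/4$.

\paragraph{In Case 2 we can learn $k$-circuits.}
Take as advice the list of unique circuits together with their satisfying assignments. The learner receives $m$ examples $(\xi_i,f(\xi_i))$ of an unknown $k$-circuit $f$. It chooses $(\varphi,w)$ uniformly from the list and draws $R$. It also draws a uniform vector $y=(0,y_1,\ldots,y_N)$ and a uniform key $P'(X)=p_0'X+p_1'X^q$. With $t^\star$ and $\bar w$ as in Lemma~\ref{lem:geometry}, it defines
\[
\iota(\xi)=\big(\varphi,\ R,\ t^\star,\ y+\xi\bar w,\ P'(v(t^\star,y+\xi\bar w))\big).
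\]
It runs $B$ on the examples $(\iota(\xi_i),f(\xi_i))$, obtains $\widehat h$, and outputs $\widehat h\circ\iota$.

First suppose that $\xi_1,\ldots,\xi_m$ and a test point $\xi_{m+1}$ are independent uniform entries of the list in a task $\tau=(f,x_1,\ldots,x_J)$. We couple the learner with the experiment for $(\varphi,\tau)$. Let $V$ be the two-dimensional space in Lemma~\ref{lem:geometry}(b), let $p_2$ be the code of $f$, and put
\[
P=P'+p_2P_V .
\]
The top coefficient of $P$ is $p_2$. Given $(\varphi,R,y)$, its other two coefficients are independent and uniform. So, given $\varphi$, the pair $(R,P)$ is distributed as in the experiment and is independent of $y$. Complete the experiment with fresh randomness to obtain $h$.

The keys $P$ and $P'$ agree on $V$, and the zeroth coordinate of $y+\xi\bar w$ is $\xi$. Hence
\[
\iota(\xi)=\pt(t^\star,y+\xi\bar w)\qquad\text{and}\qquad g(\iota(\xi))=f(\xi).
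\]
Given $(\varphi,R,P,h)$, the coordinates $y_1,\ldots,y_N$ are still uniform. Each point $\iota(\xi_i)$, taken by itself, therefore has conditional law $D_{t^\star}$. By a union bound,
\begin{align}
\Pr\big[\exists\, i\le m+1:\ h(\iota(\xi_i))\ne f(\xi_i)\big]
&\le\E\min\{1,(m+1)\rho(t^\star)\}\notag\\
&\le2\,\E\big[1-(1-\rho(t^\star))^{m+1}\big]\le14\gamma.\label{eq:labels}
\end{align}
The second step uses $1-(1-\rho)^j\ge1-e^{-j\rho}\ge\frac12\min\{1,j\rho\}$, and the third is the assumption of Case 2.

Now condition on $y$ as well. The map $\iota$ is then fixed, and the points $\iota(\xi_i)$ are independent and identically distributed. If $h\in\CE_k$ and $B$ is given the first $m$ points labeled by $h$, then by (ii) its output disagrees with $h$ at the last point with probability at most $\gamma$. Outside the event in \eqref{eq:labels}, these are the labels that $B$ actually receives, and $h$ is correct at the last point. Together with \eqref{eq:good}, this gives
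\[
\Pr\big[\widehat h(\iota(\xi_{m+1}))\ne f(\xi_{m+1})\big]\le14\gamma+2\gamma+\gamma=17\gamma .
\]

For an arbitrary distribution $\mu$ on $\bits^k$, average this bound over lists drawn from $\mu^J$. The $m+1$ chosen positions are distinct except with probability $(m+1)^2/J\le\gamma$, and given that they are distinct, the chosen entries have law $\mu^{m+1}$. So the learner has expected error at most $18\gamma<1/8$ under $\mu$. By Markov's inequality, it is a weak learner for $k$-circuits.

\paragraph{Either case yields a learner for circuits.}
Consider targets with $n$ inputs and descriptions of length $s$. For a sample of size $O(s)$, there is a circuit $\chi$ of size $\poly(n,s)$ that accepts exactly the consistent descriptions. Choose $k=\poly(n,s)$ so large that every target can be written as a $k$-circuit, and so can every circuit $\chi'$ produced from such a $\chi$ by \ref{t:vv}. For $\chi'$, we require the superfluous inputs to be zero, which preserves uniqueness. The advice specifies the case that holds at this $k$, the corresponding list, the parameters above, and the advice of $A$ and $B$.

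Case 2 directly gives a weak learner. In Case 1, we repeat isolation followed by the search procedure $\poly(n,s)$ times. This finds a consistent description with probability at least $3/4$, which gives a weak learner by \ref{t:vc}. Boosting \ref{t:boost} completes the proof.
\end{proof}

\subsection{Consequences for ERM and regularization}

\begin{proof}[Proof of Theorem~\ref{thm:noerm}(b)]
Suppose that sets $\CG_k\supseteq\CC_k$ have VC dimension $\poly(k)$ and admit efficient ERM. Put $\CE_k=\CG_k$. By \ref{t:vc}, there is $m=\poly(k)$ for which ERM on $m$ examples has expected error at most $\gamma$ for every target in $\CG_k$. Let this algorithm be $B$. Put $\eps=\gamma/(m+1)$, and let $A$ be ERM on a polynomial-size sample large enough to give condition (i). Theorem~\ref{thm:reduction} applies.
\end{proof}

Following \citet{source}, \emph{hard SRM} with a regularizer $\psi_k:\CG_k\to\mathbb R_{\ge0}$ returns a consistent member of $\CG_k$ on which $\psi_k$ is smallest. Its classical analysis bounds the VC dimension of a sublevel set containing the target.

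\begin{corollary}\label{cor:srm}
Assume that circuits are not non-uniformly learnable. Let $\CG_k\supseteq\CC_k$ and $\psi_k$ be arbitrary, and suppose that hard SRM is computable in polynomial time on all $\CG_k$-realizable samples. Then the VC dimension of
\[
\Big\{h\in\CG_k:\ \psi_k(h)\le\max_{c\in\CC_k}\psi_k(c)\Big\}
\]
is not bounded by any polynomial in $k$.
\end{corollary}

\begin{proof}
This set contains $\CC_k$. On any sample that it realizes, hard SRM returns one of its consistent members. It therefore admits efficient ERM, and Theorem~\ref{thm:noerm}(b) applies.
\end{proof}

\begin{remark}[Recognizable descriptions]
The definition of $\CC$ requires $\varphi$ to be unique, a condition that may be hard to check. It can be avoided if there is an injective one-way function $F$ secure against polynomial-size circuits. Use only circuits $\varphi(w')=\mathbf 1\{F(w')=F(w)\}$ with $|w|=k^{\Omega(1)}$, and include $w$ in the description. Descriptions are then efficiently recognizable. The proof of Theorem~\ref{thm:reduction} applies with the game restricted to these circuits. Case 1 would invert $F$, and Case 2 would break a pseudorandom function family, so neither can hold for large $k$.
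\end{remark}

\section{The Cost of Relearning}\label{sec:threshold}

Our two constructions meet at the same exponent of $1/\eps$.

\begin{theorem}\label{thm:threshold}
Fix $\alpha\in(0,1)$.
\begin{enumerate}[label=(\alph*),itemsep=0.1em]
\item Every efficiently learnable class is relearnable from $\poly(n,s)\,\eps^{-1-\alpha}$ examples.
\item Unless circuits are non-uniformly learnable, $\CC$ is not relearnable from $\poly(n,s)\,\eps^{-1+\alpha}$ examples, even by algorithms with polynomial advice.
\end{enumerate}
\end{theorem}

\begin{proof}
For (a), construct $\CW$ with a rational parameter $\alpha'\in(0,\alpha)$. By \ref{t:boost}, the class can be learned to error $\eps/2$, with failure probability $\gamma/2$, by circuits whose encodings $\pi$ are padded to a common length $\ell=\poly(n,s,\log(1/\eps))$. Choose $b$ by Lemma~\ref{lem:approx} with $\eta=\eps\gamma/4$. Let $A$ output $W_{\pi,a}$ for a random $a$, and put $\CE_{n,s,\eps}=\CW(n,\ell,b)$. By Markov's inequality, the poison adds error at most $\eps/2$ except with probability $\gamma/2$. This gives condition (i) of Definition~\ref{def:relearn}.

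Let $B$ be the algorithm of Lemma~\ref{lem:decode}. By \eqref{eq:count} and \ref{t:vc}, it satisfies condition (ii) with
\[
O(nK+\ell)\le\poly(n,s,\log(1/\eps))\,\eps^{-1-\alpha'}\le\poly(n,s)\,\eps^{-1-\alpha}
\]
examples.

For (b), we have $\CC_k\subseteq\CC_{n,s}$ for some $n,s=\poly(k)$. The stated sample bound would give $(m+1)\eps\le\poly(k)\,\eps^\alpha$, which is at most $\gamma$ for a suitable $\eps=1/\poly(k)$. Theorem~\ref{thm:reduction} applies.
\end{proof}

\begin{remark}[The assumption is necessary]
Suppose circuits are non-uniformly learnable. Take $A$ to be the boosted learner from \ref{t:boost} and $B$ to be the circuit learner. Every efficiently learnable class is then relearnable, with advice, from $\poly(n,s,\log(1/\eps))$ examples. So the conclusion of Theorem~\ref{thm:threshold}(b) is equivalent to its assumption.
\end{remark}

\section{Conclusion}

In Valiant's model, every efficient learner can be replaced by a proper learner for one fixed class. Under a standard hardness assumption, it cannot always be replaced by efficient ERM over a class of polynomial VC dimension. The difference comes from the error that a PAC learner is allowed. An $\eps$ fraction of deliberate mistakes lets a hypothesis reveal its own description, and roughly $1/\eps$ examples are needed to make use of them.

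Two questions remain. If $\mathsf{NP}=\mathsf{RP}$, then circuits of each size admit efficient ERM, so Theorem~\ref{thm:noerm} needs some hardness assumption. We do not know whether $\mathsf{NP}\ne\mathsf{RP}$ suffices. We also do not know whether a familiar efficiently learnable class, as opposed to one built for the purpose, lacks an envelope with efficient ERM.

\end{document}
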